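# Lower Bounds for the Maximin Redundancy in Pattern Coding at All Lengths Simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to an absolute constant factor, how much average pattern redundancy a single prior on memoryless sources can force at all message lengths. For a nondecreasing sequence $r\ge0$, the best multiple of $r(n)$ that can be forced for every $n\ge2$ has a coefficient of order $(\sum_n r(n)^3/n^2)^{-1/3}$. When this series converges, there is a prior under which every code eventually has redundancy above $r(n)$ on almost every source. Garivier's lower bound of $1.84\,(n/\log n)^{1/3}$ bits uses a different prior for each $n$. We show that, for large $N$, one prior forces $2.66\,(n/\log N)^{1/3}$ bits at every length $n$ between $(\log N)^2$ and $N$, and that the logarithm is then necessary. For a single large length we prove the bound $2.165\,n^{1/3}$, improving the bound $0.3\,n^{1/3}$ of Acharya, Das and Orlitsky.

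## 1. Introduction

### 1.1. Universal Coding

We write $\log$ for the binary logarithm and $\ln$ for the natural one. A code for messages of length $n$ can be identified with a probability distribution on these messages. Its redundancy on a source is the Kullback–Leibler divergence from the law of the message to that distribution [1]. Lower bounds are usually proved by drawing the source from a prior. The least average redundancy is then the mutual information between source and message, and its supremum over priors is the maximin redundancy [2].

Such a bound allows the prior to change with $n$, so it need not say anything about a source that stays fixed while the message grows. In regular parametric classes this makes no difference to first order. By Rissanen's theorem [3], the cost of $\frac12\log n$ bits per parameter is paid on almost every fixed source; see also [4]. In infinite-dimensional classes, on the other hand, one procedure may beat the minimax rate at every fixed parameter [5]. This paper settles, for patterns, which lower bounds survive when the prior is fixed.

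### 1.2. Dictionary and Pattern

Memoryless sources on an infinite alphabet admit no universal code [6]. One remedy [7,8] is to split the message in two. The *dictionary* lists the distinct symbols in the order in which they first appear. The *pattern* replaces each symbol by its position in the dictionary. For example, "mississippi" has dictionary (m, i, s, p) and pattern 12332332442.

A pattern reveals the numbers of occurrences of the symbols, here 4, 4, 2 and 1, but not their names. These numbers form a partition of the integer $n$.

### 1.3. Pattern Coding

Let $\Theta$ be the set of probability distributions on a countably infinite alphabet. For $\theta\in\Theta$, let $P_\theta$ be the law of the pattern $\Psi_1^n$ of $n$ independent draws from $\theta$. A *code* is any sequence $q=(q_n)$ in which $q_n$ is a distribution on patterns of length $n$. Its redundancy is
$$R_n(q,\theta)=\sum_\psi P_\theta(\psi)\log\frac{P_\theta(\psi)}{q_n(\psi)}.$$
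If the source $W$ is drawn from a prior $\nu$ on $\Theta$, the redundancy *forced* by $\nu$ is
$$R_n(\nu)=\min_q\int R_n(q,\theta)\,\nu(d\theta)=I(W;\Psi_1^n).$$
It is concave in $\nu$ and nondecreasing in $n$. The maximin pattern redundancy is $R^-_\Psi(n)=\sup_\nu R_n(\nu)$.

## 2. Theorems

Shamir [9] bounded $R_\Psi^-(n)$ from below by a multiple of $n^{1/3-\epsilon}$. Garivier [10] proved that
$$R^-_\Psi(n)\ge1.84\,(n/\log n)^{1/3}\quad\text{for large }n.\tag{1}$$
Acharya, Das and Orlitsky [11] raised the lower bound to $0.3\,n^{1/3}$. The best published upper bound that we know of is $O(n^{1/3}(\log n)^{4/3})$ [12], which Tang [13] extended to the redundancy of the worst individual pattern. All these lower bounds, including the bound for most sources in [9], obtain a power of $n$ from families of sources that change with $n$.

For a nonnegative sequence $r=(r(n))_{n\ge2}$, put
$$\|r\|=\Big(\sum_{n\ge2}\frac{r(n)^3}{n^2}\Big)^{1/3}\in[0,\infty].$$

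**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every nondecreasing sequence $r\ge0$ that is not identically zero,*
$$\frac{c}{\|r\|}\le\sup_\nu\ \inf_{n:\,r(n)>0}\frac{R_n(\nu)}{r(n)}\le\frac{C}{\|r\|}.\tag{2}$$
*Moreover:*

*(a) If $\|r\|<\infty$, there is a prior $\nu$ such that $R_n(\nu)/r(n)\to\infty$ and such that, for every code $q$, we have $R_n(q,\theta)/r(n)\to\infty$ for $\nu$-almost every $\theta$.*

*(b) There is one code $q^*$ such that, for every source $\theta$ and every prior $\nu$,*
$$\sum_{n\ge2}\frac{R_n(q^*,\theta)^3}{n^2}\le C^3,\qquad\sum_{n\ge2}\frac{R_n(\nu)^3}{n^2}\le C^3.\tag{3}$$
*Hence, if $\|r\|=\infty$, both $R_n(q^*,\theta)/r(n)$ and $R_n(\nu)/r(n)$ have lower limit zero.*

The rate in (1) is thus critical. No fixed prior forces a positive multiple of $(n/\log n)^{1/3}$ for all large $n$. For each $\epsilon>0$, however, some fixed prior eventually forces
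$$\Big(\frac{n}{\log n\,(\log\log n)^{1+\epsilon}}\Big)^{1/3}.$$
The usual maximin problem is the special case $r(n)=\mathbf 1\{n\ge N\}$ of (2), which shows that $R^-_\Psi(N)$ has exact order $N^{1/3}$.

The next two results give explicit constants, first for a range of lengths and then for a single length.

**Theorem 2.** *There is an absolute constant $A$ such that, for all positive integers $n_1,n_2$ with $n_1\ge(\log n_2)^2$ and $n_2\ge An_1$, some prior $\nu$ satisfies*
$$R_n(\nu)\ge2.66\,\Big(\frac{n}{\log(n_2/n_1)}\Big)^{1/3}\quad\text{for all }n_1\le n\le n_2.$$

The endpoint $n=n_2$ alone implies (1). By (3), Theorem 2 is optimal up to the value of the constant, since $\sum_{n=n_1}^{n_2}1/n\ge\ln(n_2/n_1)$.

**Theorem 3.** *For all sufficiently large $n$, we have $R^-_\Psi(n)\ge2.165\,n^{1/3}$.*

This also slightly improves the constant $\frac32\log e=2.1640\ldots$ in the lower bound of [8], which concerns the larger, worst-pattern redundancy. We do not determine the best constants in Theorems 2 and 3.

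Several ingredients come from earlier work.

- Dividing a parameter volume by $k!$ to account for the missing labels appears in [7,9].
- Quadratically spaced probabilities are used in [9,11].
- Poisson sampling and the grouping of symbols by probability are used in [11,12]. Hao and Orlitsky [14] use such groups to estimate, source by source, the entropy of the observed partition.
- The prior of Theorem 3 is a random integer partition, as in [10]. We take its parts proportional to squares and generate it from independent geometric multiplicities, as in [15].

## 3. Proofs

Throughout this section, information is measured in nats, and $c,C$ denote positive absolute constants that may change from line to line.

The idea is as follows. The square root of a probability can be estimated to within about $n^{-1/2}$. Hence $k$ unlabelled symbols can be told apart, and carry about $k$ nats, once their probabilities are of order $k^2/n$. Together they use mass $k^3/n$. Forcing $r(n)$ nats along a geometric sequence of lengths therefore costs a total mass of order $\|r\|^3$, and the available mass is 1. Sections 3.1 and 3.2 carry out this construction. Section 3.3 shows that no prior does better by more than a constant factor.

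We use two elementary facts. First, if $N$ is binomial with mean $\lambda\ge1$, then
$$\mathbb E\big(2\sqrt N-2\sqrt\lambda\big)^2\le1+24\lambda^{-1/2}.\tag{4}$$
Indeed, with $y=N/\lambda-1$, the left side is $8\lambda(1-\mathbb E\sqrt{1+y})$. It remains to use $\sqrt{1+y}\ge1+y/2-y^2/8-|y|^3$ for $y\ge-1$, together with $\mathbb Ey^2\le1/\lambda$ and $\mathbb Ey^4\le4/\lambda^2$.

Second, countably many numbers in $[0,b]$ with sum at most $S$ can be split into at most $2S/b+1$ *groups*, each with sum at most $b$. To see this, fill the groups greedily, so that any two consecutive groups have total sum above $b$.

### 3.1. Block Priors

Fix $\delta\in(0,1)$. Take finitely or infinitely many intervals $[a_j,b_j]$ with $0<a_j<b_j$, and integers $k_j\ge1$, for $j=1,2,\dots$. Suppose that
$$a_0^2:=1-\sum_jk_jb_j^2>0,\qquad b_{j+1}\le(1-\delta)a_j\quad(j\ge0),$$
where $a_0>0$. The associated *block prior* $\nu$ is defined as follows. Block $j$ has $k_j$ symbols. The square roots of their probabilities are uniform on $[a_j,b_j]$, and all these draws are independent. One extra symbol receives the remaining mass, which is at least $a_0^2$.

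**Proposition 4.** *There is a sequence $\epsilon_n\to0$, depending only on $\delta$, with the following property. Suppose that $a_J^2\ge n^{-2/3}$, and let*
$$L=\sum_{j=1}^J\Big[k_j\ln\Big((b_j-a_j)\sqrt{\tfrac{2n}{\pi e}}\Big)-\ln k_j!-\epsilon_nk_j\Big].$$
*Then every code $q$ satisfies*
$$\int e^{-R_n(q,\theta)}\,\nu(d\theta)\le e^{-L}.\tag{5}$$
*In particular, $R_n(\nu)\ge L$.*

*Proof.* Let $m=k_1+\dots+k_J$, so that $m\le n^{2/3}$. Let $V(\theta)\in\mathbb R^m$ list, in decreasing order, the numbers $2\sqrt{n\theta_i}$ for the symbols of the first $J$ blocks. Under $\nu$, this vector is uniform on a set of volume
$$\mathrm{Vol}=\prod_{j\le J}\frac{\big(2\sqrt n\,(b_j-a_j)\big)^{k_j}}{k_j!}.$$
Given a pattern $\psi$, sort its counts in decreasing order, padding with zeros. Discard the first count and apply $x\mapsto2\sqrt x$ to the next $m$. Call the result $\hat V(\psi)$.

Fix a source $\theta$ produced by the construction, and let $N_i$ be the count of symbol $i$. Split the symbols of the blocks after $J$ into $O_\delta(n)$ groups, each of mass at most $(1-\delta)^2a_J^2$. Consider the event on which:

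- the count of the extra symbol exceeds $(1-\delta)na_0^2$;
- every count in the first $J$ blocks lies strictly between $(1-\delta)na_J^2$ and $(1-\delta)na_0^2$;
- every group has total count below $(1-\delta)na_J^2$.

Each threshold is at least $(1-\delta)n^{1/3}$, and is separated from the relevant mean by a factor of at least $1/(1-\delta)$. By Chernoff's bound, the event fails with probability $O_\delta(ne^{-c_\delta n^{1/3}})$ for some $c_\delta>0$.

On the event, $\hat V$ is the decreasing rearrangement of the numbers $2\sqrt{N_i}$ from the first $J$ blocks. Sorting two vectors does not increase their Euclidean distance. Outside the event, $|\hat V-V|^2\le4nm$. Hence (4) gives
$$\mathbb E_\theta|\hat V-V|^2\le(1+2\epsilon_n)m,$$
where $\epsilon_n\to0$ depends only on $\delta$.

Now define
$$g(\theta,\psi)=\mathrm{Vol}\cdot(2\pi)^{-m/2}\exp\big(-\tfrac12|\hat V(\psi)-V(\theta)|^2\big).$$
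We have just shown that $\mathbb E_\theta\ln g(\theta,\Psi_1^n)\ge L$. Since a Gaussian density has integral 1, we also have $\int g(\theta,\psi)\,\nu(d\theta)\le1$ for every $\psi$. By Jensen's inequality,
$$L-R_n(q,\theta)\le\mathbb E_\theta\ln\frac{q_n(\Psi_1^n)\,g(\theta,\Psi_1^n)}{P_\theta(\Psi_1^n)}\le\ln\sum_\psi q_n(\psi)g(\theta,\psi).$$
Exponentiating and integrating over $\theta$ proves (5). A second use of Jensen's inequality gives $R_n(\nu)\ge L$. ∎

### 3.2. The Lower Bounds of Theorem 1

We may assume that $\|r\|=1$. We first replace $r$ by a regular majorant. For integers $s,t\ge0$, let
$$w_s=8^{-s}r(8^{s+1})^3,\qquad v_t=2^{-t}+\sum_{s\ge0}2^{-|s-t|}w_s.$$
Since $r$ is nondecreasing, the terms with $8^{s+1}\le n<8^{s+2}$ contribute at least $7w_s/64$ to $\|r\|^3$. Thus $\sum_sw_s\le10$ and $\sum_tv_t\le32$. Also $v_t\ge\max(w_t,2^{-t})$ and $v_{t+1}\le2v_t$.

We index the blocks by $t\ge15$ and set
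$$m_t=10^{-3}\,2^tv_t^{1/3},\qquad k_t=\lceil m_t\rceil,\qquad b_t=2000\,m_t8^{-t/2},\qquad a_t=0.95\,b_t.$$
We have $m_t\ge10^{-3}2^{2t/3}\ge1$, so $k_t\le2m_t$. It follows that
$$\sum_tk_tb_t^2\le0.008\sum_tv_t\le0.256,\qquad\frac{b_{t+1}}{b_t}\le2^{-1/6}<0.95^2.$$
These blocks therefore define a block prior $\nu_r$ with $\delta=0.05$.

Let $8^t\le n<8^{t+1}$, where $n$ is at least a sufficiently large absolute constant $n_0$. Then $a_t^2\ge cn^{-5/9}\ge n^{-2/3}$, so Proposition 4 applies to the blocks $s\le t$. Each of them satisfies
$$\frac{b_s-a_s}{k_s}\sqrt{\frac{2n}{\pi e}}\ge50\sqrt{\frac2{\pi e}}>e^3.$$
Using $k!\le k^k$ and $\epsilon_n\le1$, we get $L\ge2m_t$. Both $m_t\ge10^{-3}r(n)$ and $m_t\ge cn^{2/9}\ge2\ln n$ hold, so
$$R_n(\nu_r)\ge L\ge10^{-3}r(n)+2\ln n\qquad(n\ge n_0).\tag{6}$$

For $2\le n<n_0$, we have $r(n)^3/n\le\sum_{k\ge n}r(k)^3/k^2\le1$, so $r(n)\le n_0^{1/3}$. Let $\nu_0$ give equal weight to a constant source and a fair coin. Then $R_n(\nu_0)\ge R_2(\nu_0)>0$. By concavity, the prior $(\nu_r+\nu_0)/2$ forces at least $c\,r(n)$ for every $n\ge2$. This is the lower bound in (2).

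By (5), (6) and Markov's inequality, every code satisfies
$$\nu_r\{\theta:R_n(q,\theta)<10^{-3}r(n)\}\le n^{-2}\qquad(n\ge n_0).$$
By the Borel–Cantelli lemma, $\nu_r$-almost every $\theta$ lies in only finitely many of these sets. To obtain (a), choose a nondecreasing sequence $r'$ with $\|r'\|=1$ and $r'(n)/r(n)\to\infty$. A suitable multiple of $r(n)\big(\sum_{k\ge n}r(k)^3/k^2\big)^{-1/6}$ will do. The prior $\nu_{r'}$ then has both properties stated in (a). ∎

### 3.3. The Upper Bounds of Theorem 1

For a source $\theta$ and $j\ge0$, let *shell* $j$ consist of the symbols with $4^{-j-1}<\theta_i\le4^{-j}$, and let $k_j$ be its size. Put
$$\ell_j=2^{-j}\sqrt n,\qquad u_j=k_j/\ell_j,\qquad G_j=\ell_j\min\big(u_j^{1/2},u_j^{1/4}\big).$$

**Proposition 5.** *There is a code $q^*$ such that $R_n(q^*,\theta)\le C\ln^2n+C\sum_jG_j$ for all $n\ge2$ and all $\theta\in\Theta$.*

The proof places the sample in a larger urn whose composition is cheap to describe. Given the urn, the sample is almost a draw without replacement.

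*Proof.* For $n\le2$, use the uniform distribution on patterns. Let $n\ge3$ and $\lambda_i=n\theta_i$. Call shell $j$ and its symbols *heavy* if $\ell_j^2\ge\ln n$, and *light* otherwise. There are $O(\ln n)$ heavy shells, each of size at most $4n$, and $O(n)$ heavy symbols in all. For a heavy shell, define
$$t_j=(1+u_j)^{1/8},\qquad d_j=\max\big(1,\lfloor\ell_j/t_j\rfloor\big),\qquad\eta_j=3e^{-2t_j^2}<\tfrac12.$$
Note that $\ell_j/(2t_j)\le d_j\le\sqrt n$.

Let $i$ be a symbol of this shell, so that $\lambda_i>\ell_j^2/4$, and let $Y$ be Poisson with mean $\lambda_i$. Put $\alpha_i(a)=d_j\,\mathbb P(Y+a\equiv0\bmod d_j)$. Fourier inversion modulo $d_j$ gives, for every integer $a$,
$$|\alpha_i(a)-1|\le\sum_{s=1}^{d_j-1}e^{-2\lambda_i\sin^2(\pi s/d_j)}\le2\sum_{s\ge1}e^{-2t_j^2s^2}\le\eta_j.\tag{7}$$
The first sum is empty when $d_j=1$.

*The urn.* Draw $X_1^n$ from $\theta$, with counts $N_i$. Given $X_1^n$, draw independent Poisson variables $Y_i$ with means $\lambda_i$. For each $i$ in a heavy shell $j$, condition $Y_i$ on the event that $d_j$ divides $N_i+Y_i$. Put $M_i=N_i+Y_i$ balls of type $i$ in an urn. Its size $|M|$ is at least $n$ and is almost surely finite.

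Let $U_M$ be the law of $n$ ordered draws without replacement from this urn. For $M$ satisfying the divisibility conditions and a string $x$ with counts $N_i\le M_i$,
$$\mathbb P(x,M)=(ne)^{-n}\prod_i\frac{\lambda_i^{M_i}}{M_i!}\cdot\prod_i\frac{M_i!}{(M_i-N_i)!}\cdot\prod_{i\text{ heavy}}\frac1{\alpha_i(N_i)}.$$
As a function of $x$, the middle product is proportional to $U_M(x)$. By (7),
$$\mathbb P(x\mid M)\le U_M(x)\prod_{j\text{ heavy}}\Big(\frac{1+\eta_j}{1-\eta_j}\Big)^{k_j}\le e^{\Delta}U_M(x),\qquad\Delta=3\sum_{j\text{ heavy}}k_j\eta_j.$$
Let $\mu$ be the integer partition formed by the nonzero $M_i$. The law of the pattern under $U_M$ depends only on $\mu$, and we denote it by $U_\mu$. Thus $\mathbb P(\psi\mid\mu)\le e^\Delta U_\mu(\psi)$.

We construct below weights $\omega_n$ on partitions, independent of $\theta$ and of total mass at most 1. Choose any probability distribution $q_n^*$ with $q_n^*\ge\sum_{|\mu|\ge n}\omega_n(\mu)U_\mu$. The log-sum inequality gives
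$$R_n(q^*,\theta)\le\mathbb E\ln\frac{\mathbb P(\mu,\Psi_1^n)}{\omega_n(\mu)U_\mu(\Psi_1^n)}\le\mathbb E\ln\frac1{\omega_n(\mu)}+\Delta.\tag{8}$$

*Describing the urn.* Split the light symbols into at most $2n/\ln n+1$ groups, each with $\sum\lambda_i\le\ln n$. Call the urn *typical* if each group has at most $20\ln n$ balls and each symbol of a heavy shell $j$ has at most $20\ell_j^2$ balls.

A binomial or Poisson variable with mean at most $b$ exceeds $10b$ with probability at most $e^{-8b}$. By (7), the conditioning multiplies the Poisson probabilities of each $Y_i$ by at most $2\sqrt n$. The urn is therefore atypical with probability $O(n^{-6})$. The same comparison and Minkowski's inequality give $(\mathbb E|M|^2)^{1/2}=O(n^2)$. By the Cauchy–Schwarz inequality, $\mathbb E[|M|;\text{atypical}]=O(1)$.

A description of $\mu$ starts with one bit, which selects one of two formats. The first format lists the parts in unary, using at most $2|M|+1$ bits. The second is available for typical urns and has three fields.

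1. The sizes $k_j$ of the heavy shells. They cost $O(\ln^2n)$ and determine the $d_j$.
2. For each heavy shell, the multiset of its $k_j$ integers $M_i/d_j$. These lie between $0$ and $B_j=\lceil40\ell_jt_j\rceil$, so the cost is $\ln\binom{k_j+B_j}{k_j}+O(1)$.
3. For each $1\le a\le20\ln n$, the number of light symbols with $M_i=a$. Each number is at most $60n$, so the total cost is $O(\ln^2n)$.

These descriptions form a prefix-free set and can be decoded without knowing $\theta$. Let $\omega_n(\mu)=2^{-l}$, where $l$ is the length in bits of the shortest description of $\mu$. The total mass is at most 1 by Kraft's inequality, and (8) becomes
$$R_n(q^*,\theta)\le C\ln^2n+\sum_{j\text{ heavy}}\Big[\ln\binom{k_j+B_j}{k_j}+3k_j\eta_j\Big].$$

Empty shells contribute nothing. For the others we use $\binom ab\le(ea/b)^b$. If $u_j\le1$, then $B_j\le C\ell_j$, and the bracket is at most $k_j\ln(C/u_j)\le C\ell_ju_j^{1/2}$. If $u_j>1$, the bracket is at most
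$$B_j\ln\big(e(1+u_j)\big)+9\ell_ju_je^{-2(1+u_j)^{1/4}}\le C\ell_ju_j^{1/4}.$$
In both cases it is at most $CG_j$. ∎

We now deduce (3). Let $w_j=4^{-j}k_j$, so that $\sum_jw_j\le4$. With $\varphi(u)=\min(u^{1/6},u^{-1/12})$, each nonempty shell satisfies
$$G_j=(nw_j)^{1/3}\,\varphi\big(2^jk_j/\sqrt n\big).$$
For $s\ge0$, let $D_s=\{j:2^s\le2^jk_j<2^{s+1}\}$ and $v_s=\sum_{j\in D_s}w_j$. Neither depends on $n$.

If $j_0$ is the least element of $D_s$, then $w_j\le2\cdot8^{-(j-j_0)}w_{j_0}$ for all $j\in D_s$. Hence $\sum_{j\in D_s}w_j^{1/3}\le3v_s^{1/3}$, and
$$\sum_jG_j\le6n^{1/3}\sum_sv_s^{1/3}\varphi(2^s/\sqrt n).$$
The function $\varphi$ decays like a power at both $0$ and $\infty$, so
$$\sup_n\sum_s\varphi(2^s/\sqrt n)\le C,\qquad\sup_s\sum_n\frac{\varphi(2^s/\sqrt n)}n\le C.$$
Hölder's inequality and these two bounds give
$$\sum_n\frac1{n^2}\Big(\sum_jG_j\Big)^3\le C\sum_n\frac1n\sum_sv_s\,\varphi(2^s/\sqrt n)\le C\sum_sv_s\le C.$$
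Since $\sum_n(\ln n)^6/n^2$ converges, Proposition 5 yields the first inequality in (3). The second follows from $R_n(\nu)^3\le\int R_n(q^*,\theta)^3\,\nu(d\theta)$.

Finally, if $R_n(\nu)\ge\gamma\,r(n)$ for all $n$ and some $\gamma>0$, then $\gamma\|r\|\le C$ by (3). This is the upper bound in (2), and Theorem 1 is proved. ∎

### 3.4. Proof of Theorem 2

We spread the mass evenly over the logarithmic scales of probability, as Zipf's law does. Put $T=\frac13\ln(n_2/n_1)$. The hypothesis on $n_1$ gives $T\le\sqrt{n_1}/4$. Fix a small $\eta>0$. By increasing $A$, we can make both $T$ and $n_1/T$ as large as we wish in terms of $\eta$.

Let $y_j=\eta\,(n_1/T)^{1/3}e^{(j-1)\eta}$. For each $j\ge1$ with $y_j\le(n_2/T)^{1/3}$, take a block with
$$b_j=(Ty_j)^{-1/2},\qquad a_j=b_je^{-(\eta-\eta^2)/2},\qquad k_j=\lfloor(1-\eta)\eta y_j\rfloor.$$
There are at most $1+(T+\ln(1/\eta))/\eta$ blocks, and each has $k_jb_j^2\le(1-\eta)\eta/T$. For large $A$, therefore, $a_0^2\ge\eta/2$, while $b_1$ is small and every $k_j$ is large. We obtain a block prior $\nu$ with $\delta=1-e^{-\eta^2/2}$.

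Let $n_1\le n\le n_2$ and put
$$y^*=\Big(\frac{en}{2\pi T}\Big)^{1/3}.$$
Then $y_1\le2\eta y^*$ and $y^*\le(n_2/T)^{1/3}$. Let $J$ be the last index with $y_J\le y^*$. Since $T\le\sqrt n/4$,
$$a_J^2\ge e^{-\eta}T^{-2/3}n^{-1/3}\ge n^{-2/3},$$
so Proposition 4 applies. For large $A$ we have, with absolute implied constants,
$$\frac{e\,(b_j-a_j)}{k_j}\sqrt{\frac{2n}{\pi e}}=(1+O(\eta))\Big(\frac{y^*}{y_j}\Big)^{3/2}.$$
We may also assume that $\ln k_j!\le k_j\ln(k_j/e)+\eta k_j$ and $\epsilon_n\le\eta$. Since $\sum_{j\le J}k_j\le2y^*$, it follows that
$$\frac{R_n(\nu)}{y^*}\ge\frac32\,(1-O(\eta))\sum_{j\le J}\eta\,s_je^{-s_j}-O(\eta),\qquad s_j=\ln(y^*/y_j).$$

The $s_j$ form an arithmetic progression of step $\eta$. Its smallest term lies in $[0,\eta)$ and its largest term is at least $\ln(1/(2\eta))$. As $\eta\to0$, the sum therefore tends to $\int_0^\infty se^{-s}ds=1$, uniformly in $n$, $n_1$ and $n_2$.

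Thus $R_n(\nu)$ can be made to exceed any fixed fraction of $\frac32y^*$ nats throughout the range. In bits, $\frac32y^*$ nats equals
$$\frac32\Big(\frac{3e}{2\pi}\Big)^{1/3}(\ln2)^{-4/3}\Big(\frac n{\log(n_2/n_1)}\Big)^{1/3}.$$
The numerical factor is $2.667\ldots>2.66$. ∎

### 3.5. Proof of Theorem 3

When only one length matters, we can place the numbers $2\sqrt{n\theta_i}$ on a lattice and put the information in the multiplicities. We use the lattice $5\mathbb Z$. The multiplicities cannot be recovered exactly, but the ambiguity costs little per symbol.

**Lemma 6.** *Let $Z$ be standard normal and let $f(y)=\ln\sum_{d\in\mathbb Z}e^{5dy-25d^2/2}$. Then $\mathbb Ef(Z)<h:=0.0354$.*

*Proof.* Put $\beta(a)=\mathbb E\ln(1+e^{aZ-a^2/2})$. Since $\ln(1+x)$ is subadditive on $[0,\infty)$, we have $\mathbb Ef(Z)\le2\sum_{d\ge1}\beta(5d)$. A change of variable gives
$$\beta(a)=\frac{e^{-a^2/8}}{a\sqrt{2\pi}}\int_{\mathbb R}e^{x/2}\ln(1+e^{-x})\,e^{-x^2/(2a^2)}dx.$$
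Write $e^{-x^2/(2a^2)}=\mathbb Ee^{ixZ/a}$ and use the Mellin integral $\int_{\mathbb R}e^{sx}\ln(1+e^{-x})\,dx=\pi/(s\sin\pi s)$, valid for $0<\operatorname{Re}s<1$. Taking real parts,
$$\beta(a)=\frac{\sqrt{2\pi}}a\,e^{-a^2/8}\;\mathbb E\,\frac1{(1+4Z^2/a^2)\cosh(\pi Z/a)}.$$
The expectation is at most 1, so $\sum_{d\ge2}\beta(5d)<10^{-6}$.

For $a=5$, the prefactor is less than $0.02203$. The denominator is at least $1+(4+\pi^2/2)Z^2/25\ge1+Z^2/b^2$, where $b=\sqrt{2.8}$. Moreover,
$$\mathbb E\,\frac1{1+Z^2/b^2}=b\,e^{b^2/2}\int_b^\infty e^{-t^2/2}dt=0.8016\ldots<0.802.$$
Hence $\mathbb Ef(Z)<2(0.02203\cdot0.802+10^{-6})<0.0354$. ∎

*The prior.* Fix $0<x_0<x_1<\infty$ and $0<\epsilon<1/2$. Implied constants below may depend on these three numbers. Put $z(x)=e^{-h-x^2}$ and
$$F=\int_{x_0}^{x_1}\ln\frac1{1-z(x)}\,dx,\qquad Q=\int_{x_0}^{x_1}\frac{x^2z(x)}{1-z(x)}\,dx,\qquad\ell=\Big(\frac{4(1-2\epsilon)n}{25Q}\Big)^{1/3}.$$
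For integers $j\in[x_0\ell,x_1\ell]$, let $z_j=z(j/\ell)$. Take independent geometric variables $K_j$ with $\mathbb P(K_j=k)=(1-z_j)z_j^k$ for $k\ge0$. Their means are $m_j=z_j/(1-z_j)$, and their second moments are uniformly bounded.

Let $p_j=25j^2/(4n)$, so that $2\sqrt{np_j}=5j$. The sum $\sum_jK_jp_j$ has mean $1-2\epsilon+o(1)$ and variance $O(1/\ell)$. The event $E$ that this sum is at most $1-\epsilon$ therefore has probability tending to 1.

From now on, $K=(K_j)$ is conditioned on $E$. The source $W$ has $K_j$ symbols of probability $p_j$ for each $j$, and one extra symbol carrying the remaining mass.

By the Cauchy–Schwarz inequality, conditioning changes each mean $m_j$ by $o(1)$, uniformly in $j$. The logarithm of the product geometric law is affine in $K$, with bounded slopes. Consequently,
$$H(K)=\sum_j\Big[\ln\frac1{1-z_j}+\big(h+j^2/\ell^2\big)m_j\Big]+o(\ell)=\ell(F+Q)+h\sum_jm_j+o(\ell).\tag{9}$$

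*The conditional entropy.* Consider the following randomized guess of $K$ from a pattern $\psi$. Discard a most frequent symbol. Assign each remaining symbol independently to a site $j\in\mathbb Z$, with probability proportional to $\exp(-\frac12(2\sqrt N-5j)^2)$, where $N$ is its count. Let $\Gamma(k\mid\psi)$ be the probability that the resulting occupation numbers equal $k$.

On $E$, the source has $O(\ell)$ symbols. The extra symbol has mass at least $\epsilon$, and every other symbol has probability of order $n^{-1/3}$. With probability $1-o(1)$, therefore, all symbols occur and the extra symbol is strictly the most frequent.

When this happens, one way to guess $K$ correctly is to assign every remaining symbol $i$ to its true site $j(i)$. Thus
$$-\ln\Gamma(K\mid\Psi_1^n)\le\sum_if\big(2\sqrt{N_i}-5j(i)\big).$$
The vector $K$ has $O(\ell)$ coordinates and their sum is $O(\ell)$, so it takes $e^{O(\ell)}$ values. Average $\Gamma$ with the uniform law on these values, and bound conditional entropy by cross-entropy. Since $f\ge0$,
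$$H(K\mid\Psi_1^n)\le\ln2+o(\ell)+\mathbb E\sum_if\big(2\sqrt{N_i}-5j(i)\big).$$

Given $K$, a symbol at site $j$ has a binomial count $N$ with parameters $n$ and $p_j$. Along any sequence of sites in our range, $np_j\to\infty$ and $p_j\to0$, so $2\sqrt N-5j$ converges in law to $Z$. By (4) and Fatou's lemma, its second moment tends to 1. Its square is therefore uniformly integrable.

The function $f$ is continuous and satisfies $0\le f(y)\le y^2/2+C$. Hence $\mathbb Ef(2\sqrt N-5j)\to\mathbb Ef(Z)$ uniformly in $j$, and Lemma 6 gives
$$H(K\mid\Psi_1^n)\le h\sum_jm_j+o(\ell).\tag{10}$$

*The constant.* Subtracting (10) from (9), we obtain
$$R^-_\Psi(n)\ge I(K;\Psi_1^n)\ge\ell(F+Q)-o(\ell).$$
Let $n\to\infty$, and then let $\epsilon\to0$, $x_0\to0$ and $x_1\to\infty$. Expanding in powers of $z$ shows that $F\to F_0$ and $Q\to F_0/2$, where
$$F_0=\frac{\sqrt\pi}2\sum_{k\ge1}\frac{e^{-hk}}{k^{3/2}}.$$
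It follows that
$$\liminf_{n\to\infty}\frac{R^-_\Psi(n)}{n^{1/3}}\ge\frac{3F_0}2\Big(\frac8{25F_0}\Big)^{1/3}=3\,(F_0/5)^{2/3}.$$

The standard expansion of the polylogarithm [16, §25.12], valid for $0<h<2\pi$, gives
$$\sum_{k\ge1}\frac{e^{-hk}}{k^{3/2}}=-2\sqrt{\pi h}+\sum_{k\ge0}\zeta\big(\tfrac32-k\big)\frac{(-h)^k}{k!}.$$
For $h=0.0354$, the first four terms are $-0.66697$, $2.61238$, $0.05170$ and $-0.00013$ to five decimals, and the rest is below $10^{-6}$ in absolute value. The sum thus exceeds $1.9969$. Hence $F_0>1.7697$ and $3(F_0/5)^{2/3}>1.501$. Converting to bits, $1.501\log e>2.165$, which proves Theorem 3. ∎

## References

1. Cover, T.M.; Thomas, J.A. *Elements of Information Theory*, 2nd ed.; Wiley, 2006.
2. Davisson, L.D. Universal noiseless coding. *IEEE Trans. Inf. Theory* **1973**, *19*, 783–795.
3. Rissanen, J. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory* **1984**, *30*, 629–636.
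4. Merhav, N.; Feder, M. A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. Inf. Theory* **1995**, *41*, 714–722.
5. Barron, A.; Hengartner, N. Information theory and superefficiency. *Ann. Statist.* **1998**, *26*, 1800–1825.
6. Kieffer, J.C. A unified approach to weak universal source coding. *IEEE Trans. Inf. Theory* **1978**, *24*, 674–682.
7. Åberg, J.; Shtarkov, Y.M.; Smeets, B.J.M. Multialphabet coding with separate alphabet description. In *Compression and Complexity of Sequences*, 1997.
8. Orlitsky, A.; Santhanam, N.P.; Zhang, J. Universal compression of memoryless sources over unknown alphabets. *IEEE Trans. Inf. Theory* **2004**, *50*, 1469–1481.
9. Shamir, G.I. Universal lossless compression with unknown alphabets: the average case. *IEEE Trans. Inf. Theory* **2006**, *52*, 4915–4944.
10. Garivier, A. A lower-bound for the maximin redundancy in pattern coding. *Entropy* **2009**, *11*, 634–642.
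11. Acharya, J.; Das, H.; Orlitsky, A. Tight bounds on profile redundancy and distinguishability. In *Advances in Neural Information Processing Systems 25*, 2012; pp. 3257–3265.
12. Acharya, J.; Das, H.; Jafarpour, A.; Orlitsky, A.; Suresh, A.T. Tight bounds for universal compression of large alphabets. In *IEEE International Symposium on Information Theory*, 2013.
13. Tang, J. Minimax regret on patterns using Kullback–Leibler divergence covering. In *Conference on Learning Theory*, PMLR 178, 2022.
14. Hao, Y.; Orlitsky, A. Profile entropy: a fundamental measure for the learnability and compressibility of distributions. In *Advances in Neural Information Processing Systems 33*, 2020.
15. Fristedt, B. The structure of random partitions of large integers. *Trans. Amer. Math. Soc.* **1993**, *337*, 703–735.
16. Olver, F.W.J.; Lozier, D.W.; Boisvert, R.F.; Clark, C.W., Eds. *NIST Handbook of Mathematical Functions*; Cambridge University Press, 2010.
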